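# How many experiments restore uniform validity in causal inference?

Claude

*Autonomous unpublished manuscript*

## Summary

Robins, Scheines, Spirtes & Wasserman (2003) showed that causal effects identified by faithfulness need not have confidence sets that are both uniformly valid and consistent. We determine how far this obstruction extends when the observational sample is supplemented by randomised experiments, each on an arbitrary subset of the $d$ measured variables.

For binary variables with unknown time order and no hidden variable, we find the smallest limit of valid confidence sets for every fixed design and every positive faithful distribution. Fixed designs can require order $\log d$ experiments even when the observational distribution identifies the graph. If the subsets are drawn at random, $\lceil\log_2(1/\alpha)\rceil$ experiments give uniform asymptotic level $1-\alpha$, with consistency for every effect identified by the Markov equivalence class. No smaller number works for all graphs.

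For linear Normal models with hidden variables, we convert accurate preliminary estimates into valid, consistent intervals. When $\alpha<1/2$, the number of experiments needed to do so for every $d$ is the least $k$ with $\binom{k}{\lfloor k/2\rfloor}\ge 1/\alpha$. At the 95% level the two numbers are five and six. For binary variables with unrestricted hidden variables, consistency for all effects requires asymptotically at least $(1-\alpha)(d-1)$ experiments on average.

These three lower bounds allow adaptive designs. Coverage probabilities include the random choice of design, and the rate at which the sets shrink is not uniform over models.

*Some key words:* Confidence set; Directed acyclic graph; Experimental design; Faithfulness; Transitive reduction.

## 1. Introduction

Under the faithfulness assumption, some causal effects can be recovered from an observational distribution although the time order is unknown or confounders may be hidden (Spirtes et al., 2000). Robins et al. (2003) showed that this recovery is not uniform. Faithful models with very different effects can have nearly identical observational distributions, and a valid confidence set must allow for all of them. Their Theorems 1–4 concern discrete hidden confounders, Theorem 5 unknown time order, and Theorem 6 linear Normal models with any number of further measurements.

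Most remedies remove the troublesome models by assumption. Examples are strong faithfulness (Zhang & Spirtes, 2003), which is restrictive (Uhler et al., 2013), and $k$-triangle faithfulness (Spirtes & Zhang, 2014; Zhao, 2026). The other remedy, noted in Remark 3 of Robins et al., is to randomise the treatment. A discovery procedure, however, makes claims about many treatments, and randomising each in turn takes $d$ experiments. We ask how many are really needed.

Earlier counts of experiments mostly concern identification. Without hidden variables, about $\log_2 d$ experiments identify a faithful graph (Eberhardt et al., 2005), and random designs reduce this to order $\log\log d$ (Hu et al., 2014). Choo et al. (2022) characterise the designs that distinguish a given graph from those Markov equivalent to it. Linear models with hidden variables can be identified without faithfulness from order $\log d$ experiments (Hyttinen et al., 2012, 2013). Mazaheri et al. (2026) use experiments to weaken faithfulness, and Li (2026) studies the certification of edges by interventions on variances. Acharya et al. (2018) give finite-sample tests using order $\log d$ experiments, for graphs with bounded degree and bounded confounded components.

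We show that uniform validity has a different price from identification. A design can identify the graph and leave the obstruction intact. On the other hand, in two of the three settings of Robins et al., a random design removes the obstruction with a number of experiments that depends only on the confidence level. We find that number exactly.

The models are described in § 2 and illustrated in § 3. Section 4 defines validity and consistency. Sections 5 and 6 treat unknown time order, with fixed and random designs respectively. Sections 7 and 8 treat hidden variables, and § 9 discusses limitations. Appendix 1 contains the proofs and Appendix 2 the graphical terminology.

## 2. Causal models and experiments

The measured variables are $X_v$, for $v\in V=\{1,\dots,d\}$. A model $m$ consists of a directed acyclic graph $G$, possibly with hidden vertices, and a conditional distribution for each vertex given its parents. We consider three classes.

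* In $\mathcal M_1$ all variables are binary and measured.
* In $\mathcal M_2$ the equations are linear, the errors are independent centred Normal variables with positive variances, and there may be any finite number of hidden variables.
* In $\mathcal M_3$ the measured variables are binary, and there may be any finite number of hidden variables, each with finitely many values.

In $\mathcal M_1$ and $\mathcal M_3$ all conditional probabilities are positive. The time order is unknown unless we say otherwise. Let $\Omega_r\subset\mathcal M_r$ consist of the faithful models. For each graph, the unfaithful parameters have Lebesgue measure zero (Spirtes et al., 2000; Meek, 1995).

An experiment with target $I\subset V$ assigns values to $X_I$, leaves the other conditional distributions unchanged, and records $X_V$. The empty target is passive observation. Two models *agree on* $I$ if they give $X_V$ the same distribution for every assignment to $X_I$. The causal effect $\theta_{ij}$ is the change in the mean of $X_j$ when $X_i$ alone is set to 1 rather than 0. We put $\theta_{ii}=1$.

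## 3. Three examples

*Example 1: A randomised instrument does not help.* In $\mathcal M_1$, take the graph with arrows $1\to3$, $2\to3$ and $3\to4$, used in § 8 of Robins et al., and suppose that $\theta_{34}\ne0$. Faithfulness identifies the graph without any experiment. However,

$$p(x_3\mid x_1,x_2)\,p(x_4\mid x_3)=p(x_4\mid x_1,x_2)\,p(x_3\mid x_1,x_2,x_4).$$

The right side defines a rival model with $\theta_{34}=0$, which is a limit of faithful models. It agrees with the truth on every target containing both or neither of 3 and 4. Randomising $X_1$ and $X_2$ therefore leaves the obstruction in place.

*Example 2: Choosing targets by lot.* A large graph has many such rivals, and a few experiments may be unable to expose them all. Now put each variable into each of five targets by tossing a fair coin. A given pair is treated alike in all five with probability $1/32$. Some rivals may escape, but coverage concerns only the one model that generated the data, and that model was fixed before the coins were tossed.

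*Example 3: A hidden confounder.* Let $\varepsilon_1,\varepsilon_2$ be independent standard Normal variables and let $X_1=\varepsilon_1$. The equations $X_2=\varepsilon_2$ and $X_2=X_1+(\varepsilon_2-\varepsilon_1)$ give the same observational distribution. In the second, the bracket is a confounded error and $\theta_{12}=1$. To tell them apart, a target must contain 1 and omit 2. If each variable joins three of six experiments, chosen at random, there is no such target with probability $1/20$.

## 4. Valid and consistent confidence sets

A *study* specifies, for each $n$, a rule for sampling a bounded number of fresh units. The target and assigned values for each unit may depend on earlier results and on external random numbers. The study ends by reporting a set $C_{ij}\subset\mathbb R$ for each $i\ne j$. Reporting $\mathbb R$ means drawing no conclusion. We write $\mathrm{pr}_m$ for probability under $m$, including the external randomness.

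The *number of experiments* is the number of distinct nonempty targets used. If the targets are $I_1,\dots,I_k$, the *label* of $v$ is $L_v=\{l:v\in I_l\}$. An arrow is *cut* if its ends have different labels.

**Definition 1.** A study is *valid* at level $1-\alpha$ on $\Omega_r$ if, for all $i\ne j$,
$$\liminf_{n\to\infty}\ \inf_{m\in\Omega_r}\mathrm{pr}_m\{\theta_{ij}(m)\in C_{ij}\}\ge1-\alpha .$$

**Definition 2.** A study is *consistent* for $\theta_{ij}$ at $m$ if, for every $\delta>0$,
$$\sup_{|t-\theta_{ij}(m)|\ge\delta}\mathrm{pr}_m(t\in C_{ij})\to0 .$$

These follow § 6·2 of Robins et al., with the level $\alpha\in(0,1)$ held fixed. Our constructions give more: coverage is simultaneous over all pairs, holds in finite samples, and does not require faithfulness. They use $n$ observational units and $n$ units per experiment. Assigned values are independent fair coins or independent standard Normal variables.

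The lower bounds use the following form of the two-model argument of Robins et al.

**Lemma 1.** *Let a study be valid at level $1-\alpha$ on $\Omega_r$. Let $m\in\mathcal M_r$, and let $m'$ be a model of the same kind, with zero conditional probabilities permitted. Let $E$ be the event that $m$ and $m'$ agree on every target used. There are numbers $t_n\to\theta_{ij}(m')$ such that*
$$\limsup_n\mathrm{pr}_m(E,\ t_n\notin C_{ij})\le\alpha .$$
*Hence, if $\theta_{ij}(m')\ne\theta_{ij}(m)$ and the study is consistent for $\theta_{ij}$ at $m$, then $\limsup_n\mathrm{pr}_m(E)\le\alpha$.*

## 5. Unknown time order: fixed designs

### 5·1. The orders that a design cannot exclude

Let $P$ be a positive distribution and $\sigma$ an ordering of $V$. Write $\sigma(v)$ for the set of predecessors of $v$. Let $(P,\sigma)\in\mathcal M_1$ be the model in which $X_v$ has conditional distribution $p(x_v\mid x_{\sigma(v)})$. Its effect $\theta_{ij}(P,\sigma)$ is zero if $j$ precedes $i$, and is otherwise the risk difference adjusted for $X_{\sigma(i)}$. A model with graph $G$ and distribution $P$ agrees on all targets with $(P,\sigma)$ when $\sigma$ is a topological order of $G$.

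Fix targets $I_1,\dots,I_k$. Call the sets of vertices with a common label *cells*, and define

$$u\prec z\quad\text{if some directed path from }u\text{ to }z\text{ in }G\text{ begins with a cut arrow.}$$

This is a strict partial order. We say that $\sigma$ *extends* it if $u$ precedes $z$ whenever $u\prec z$.

**Proposition 1.** *Let $m\in\mathcal M_1$ have graph $G$ and distribution $P$.*

(i) *If $\sigma$ extends $\prec$, then $(P,\sigma)$ agrees with $m$ on every union of cells.*

(ii) *If $m$ is faithful and $(P,\sigma)$ agrees with $m$ on $I_1,\dots,I_k$, then $\sigma$ extends $\prec$.*

Only the observational distribution is assumed faithful. The rivals may have extra arrows, which distinguishes this result from interventional Markov equivalence (Hauser & Bühlmann, 2012).

### 5·2. The limit of valid confidence sets

Define the finite set
$$\Theta_{ij}=\{\theta_{ij}(P,\sigma):\sigma\text{ extends }\prec\}.$$
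Fix $\beta\in(0,1)$. Let $\mathcal C$ consist of the models $(Q,\sigma)$ under which the probability of every configuration, in each of the $k+1$ samples, is within
$$\epsilon_n=\left[\frac{\log\{2^{d+1}(k+1)/\beta\}}{2n}\right]^{1/2}$$
of its observed frequency.

**Theorem 1.** *Fix the targets and let $m\in\Omega_1$.*

(i) *For every study using these targets that is valid at level $1-\alpha$ on $\Omega_1$, and every $t\in\Theta_{ij}$, there are $t_n\to t$ with $\liminf_n\mathrm{pr}_m(t_n\in C_{ij})\ge1-\alpha$.*

(ii) *The sets $C_{ij}=\theta_{ij}(\mathcal C)$ have simultaneous coverage at least $1-\beta$ throughout $\mathcal M_1$. Under $m$, each lies within $O_p(n^{-1/2})$ of $\Theta_{ij}$.*

*Thus these targets admit a valid study consistent for $\theta_{ij}$ at $m$ if and only if $\Theta_{ij}$ is a single point.*

Call an arrow $u\to w$ *irreducible* if it is the only directed path from $u$ to $w$. These arrows form the transitive reduction $G^-$. They also underlie the weakened faithfulness assumption of Mazaheri et al. (2026). Call $m\in\Omega_1$ *regular* if $\theta_{uw}\ne0$ for every irreducible arrow. Each such effect is a nonzero polynomial in the parameters, so almost every model on $G$ is regular.

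**Corollary 1.** *At a regular model, fixed targets admit a valid study consistent for all effects if and only if they cut every irreducible arrow. The least number of such targets is $\lceil\log_2\chi(G^-)\rceil$, where $\chi$ is the chromatic number.*

*Remark 1.* To identify $G$ under faithfulness, it is necessary and sufficient to cut the covered arrows (Choo et al., 2022). The gap between the two requirements is unbounded. Suk & Tomon (2021) construct transitive reductions on $d$ vertices with chromatic number at least a constant times $d^{1/4}$. Give all sources of such a graph the same two new parents. The resulting graph has no triangle, and each child of a source has two parents. It therefore has no covered arrow and is alone in its equivalence class (Chickering, 1995). Identification needs no experiment, whereas Corollary 1 requires at least $\frac14\log_2d-O(1)$.

## 6. Unknown time order: random designs

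We say that $\theta_{ij}$ is *identified by the equivalence class* of $G$ if no vertex other than $i$ in the chain component of $i$ equals $j$ or has a directed path of compelled arrows to $j$. This restates the identification criterion of Perković (2020) for one treatment and an equivalence class.

Let $\hat G$ be computed from the observational sample. We require only that, at each model in $\Omega_1$, it is Markov equivalent to $G$ with probability tending to one. The procedures of Spirtes et al. (2000), with consistent independence tests, have this property. Consider the following study.

1. For each order $\sigma$ that reverses a compelled arrow of $\hat G$, select one such arrow by a fixed rule and call it the *witness* of $\sigma$.
2. Draw the labels independently and uniformly from the subsets of $\{1,\dots,k\}$, run the experiments, and form $\mathcal C$.
3. Delete from $\mathcal C$ every model whose order has an uncut witness. Report the effects of the remaining models.

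In large samples, an order with a cut witness is refuted by the data. An order with an uncut witness is discarded without evidence, but the true order meets this fate with probability at most $2^{-k}$.

**Theorem 2.** *For every $d$, every $n$ and every model in $\mathcal M_1$, this study has simultaneous coverage at least $1-2^{-k}-\beta$. At every model in $\Omega_1$, the set $C_{ij}$ lies within $O_p(n^{-1/2})$ of $\theta_{ij}$ for every effect identified by the equivalence class.*

Taking $\beta=1/n$ gives validity at level $1-2^{-k}$, with rate $(n^{-1}\log n)^{1/2}$. This level cannot be improved for all graphs.

**Theorem 3.** *If $2^{-k}>\alpha$, there is a graph $G$, alone in its Markov equivalence class, with the following property. At any regular model on $G$, no study that is valid at level $1-\alpha$ on $\Omega_1$ and uses at most $k$ experiments is consistent for all effects.*

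The study in Theorem 3 may be adaptive and may be tailored to the model in question. The worst-case number of experiments is therefore exactly $\lceil\log_2(1/\alpha)\rceil$.

## 7. Hidden variables in linear Normal models

### 7·1. Checking preliminary estimates

Eliminating the hidden variables from a model in $\mathcal M_2$ leaves equations $MX=\varepsilon$. The matrix $M$ has unit diagonal and is triangular in some order, and $\varepsilon$ has a positive definite covariance matrix $\Psi$. Every such pair $(M,\Psi)$ arises: write $\Psi=\Lambda\Lambda^{\mathrm T}+\lambda\,\mathrm{Id}$ with $\lambda>0$ and use $d$ hidden sources. Let $M_v$ be row $v$ of $M$, and let $T_v=(\theta_{v1},\dots,\theta_{vd})^{\mathrm T}$ be column $v$ of $M^{-1}$.

A *proposal*, computed from the observational sample, is a list of pairs $(i,j)$ together with a guess $s^{ij}$ at $T_i$ for each pair. It is *accurate* at $m$ if, simultaneously over the listed pairs, $s^{ij}=O_p(1)$ and
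$$s^{ij}_v=\theta_{iv}+O_p(n^{-1/2})\quad\text{for every measured ancestor }v\text{ of }i\text{ or }j .$$

Two kinds of conclusion from a pointwise consistent discovery procedure yield accurate proposals.

* *Noncausation.* If the procedure finds that $i$ is not an ancestor of $j$, let $s^{ij}$ be the $i$th coordinate vector.
* *Causation.* Suppose it finds a back-door set $Z$ for $(i,j)$ (Pearl, 1995) such that $Z\cup\{i\}$ contains all its measured ancestors. Let $s^{ij}_v$ be the least squares coefficient of $X_i$ when $X_v$ is regressed on $X_i$ and $X_Z$. A measured ancestor $v$ of $j$ outside $Z\cup\{i\}$ reaches $j$ by a directed path avoiding that set. An open back-door path to $v$ would thus extend to $j$, so $Z$ is also a back-door set for $(i,v)$.

These cover the linear versions of Examples 2 and 3 of Robins et al.

Let $k\ge2$ and $W_k=\binom{k}{\lfloor k/2\rfloor}$. Draw the labels independently and uniformly from the subsets of $\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$. In each experiment, regress every untargeted variable on the targeted ones, and form a $t$-interval of level $1-\beta/(kd^2)$ for each coefficient. Let $\mathcal C\subset\mathcal M_2$ consist of the models whose regression coefficients lie in all these intervals.

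For a model $m$ and vertex $v$, let the vector $g_v(m)$ contain, for each listed pair, the two numbers
$$\theta_{vi}\,M_vs^{ij}-1(v=i),\qquad \theta_{vj}\,M_vs^{ij}-1(v=i)\,s^{ij}_j .$$
Put
$$\rho=\sup_{m\in\mathcal C}\ \max_a\ \Big\|\sum_{v:L_v=a}g_v(m)\Big\|_\infty ,$$
with $\rho=0$ if $\mathcal C$ is empty. If $(i,j)$ is listed and $\rho<1/2$, report the closed interval
$$s^{ij}_j\pm\frac{2\rho\,(1+|s^{ij}_j|)}{1-2\rho}. \tag{1}$$
Otherwise report $\mathbb R$.

**Theorem 4.** *For every proposal, every $n>d$ and every model in $\mathcal M_2$, these intervals have simultaneous coverage at least $1-1/W_k-\beta$. At a model where the proposal is accurate, the intervals for all listed pairs have length $O_p(n^{-1/2})$.*

Again, $\beta=1/n$ gives validity at level $1-1/W_k$, with rate $(n^{-1}\log n)^{1/2}$. The design is a random version of the separating systems used by Hyttinen et al. (2013). Checking many claims through a few random sums is an idea due to Freivalds (1977).

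### 7·2. A matching lower bound

**Theorem 5.** *Let $k\ge2$ and $\alpha W_k<1$. Consider a study that is valid at level $1-\alpha$ on $\Omega_2$ and uses at most $k$ experiments.*

(i) *If $d>W_k(1-\alpha)/(1-\alpha W_k)$, the study is not consistent for all effects at a model with no arrows.*

(ii) *If $d$ exceeds a constant depending only on $k$ and $\alpha$, there is no model at which it is consistent for all effects. This remains true when the time order is known.*

At a model with no arrows, faithfulness identifies every effect as zero and an accurate proposal lists every pair. Since $W_5=10$ and $W_6=20$, six experiments suffice at the 95% level for every $d$, while five already fail for twenty independent variables.

## 8. Hidden variables in discrete models

Without linearity, hidden variables defeat the method. The next result extends the conclusion of Theorem 6 of Robins et al. to discrete models, in terms of confidence sets, and allows the other variables to be randomised as well as measured.

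**Theorem 6.** *Let $m\in\Omega_3$, let $j$ have no measured descendant other than itself, and let $i\ne j$. A study that is valid at level $1-\alpha$ on $\Omega_3$ and consistent for $\theta_{ij}$ at $m$ satisfies*
$$\liminf_n\mathrm{pr}_m(\text{the target }\{i\}\text{ is used})\ge1-\alpha .$$
*If it is consistent for all effects at $m$, its expected number of experiments has lower limit at least $(1-\alpha)(d-1)$.*

The $d$ single-variable experiments always suffice, so this order is correct. Eberhardt (2013) gave earlier examples of hidden-variable models that only a particular experiment distinguishes. Our proof builds such a rival at every positive model.

## 9. Remarks

The coverage in Theorems 2 and 4 is an average over the draw of the design, as in other randomisation-based inference. An analyst who requires validity conditionally on the design is in the fixed-design setting, where Corollary 1 gives the price for $\mathcal M_1$.

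The experiments are few but large, since each targets about half the variables. Targeting many variables is unavoidable. At a regular model on a directed chain, Lemma A1 shows that consistency for all effects requires an expected total of at least $(1-\alpha)\lfloor d/2\rfloor-o(1)$ targeted variables.

We have counted experiments rather than units. The constants in the rates depend on the model and may grow quickly with $d$. The graphs in Theorem 3 and the threshold in Theorem 5(ii) are very large. Finally, we have not shown that every effect identified by faithfulness in $\mathcal M_2$ admits an accurate proposal.

## Appendix 1

### *Proofs*

*Proof of Lemma 1.* Approximate the parameters of $m'$ by those of models in $\Omega_r$ on the same graph. The effects converge. For each target and assignment, the distribution of one unit converges in total variation. For fixed $n$, induction over the units and dominated convergence give the same convergence for the whole record of the study.

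Choose $m_n\in\Omega_r$ whose record is within $1/n$ in total variation of that under $m'$, and for which $t_n=\theta_{ij}(m_n)$ is within $1/n$ of $\theta_{ij}(m')$. Records in $E$ have the same likelihood under $m$ and $m'$. Therefore
$$\mathrm{pr}_m(E,\,t_n\notin C_{ij})=\mathrm{pr}_{m'}(E,\,t_n\notin C_{ij})\le\mathrm{pr}_{m_n}(t_n\notin C_{ij})+1/n\le\alpha+o(1).$$
Under the final hypotheses of the lemma, $\mathrm{pr}_m(t_n\in C_{ij})\to0$. □

*Proof of Proposition 1.* For $S\subset V$, put
$$\kappa_S=\prod_{v\in S}p(x_v\mid x_{\mathrm{pa}(v)}),\qquad \kappa^\sigma_S=\prod_{v\in S}p(x_v\mid x_{\sigma(v)}).$$
Agreement on $I$ means that $\kappa^\sigma_{V\setminus I}=\kappa_{V\setminus I}$. Since $\kappa^\sigma_V=\kappa_V=p>0$, this is equivalent to $\kappa^\sigma_I=\kappa_I$. We use the following fact.

(F) If $A$ is an initial segment of $\sigma$, summing $\kappa^\sigma_S$ over $x_{S\setminus A}$, last variable first, gives $\kappa^\sigma_{S\cap A}$. Each factor of $\kappa^\sigma_S$ is a ratio of two such sums. Hence, if $\kappa^\sigma_S$ does not depend on $x_u$ for some $u\notin S$, none of its factors does.

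Call $A$ *closed* if $u\prec z\in A$ implies $u\in A$. An order extends $\prec$ exactly when all its initial segments are closed.

(i) Let $A$ be closed and $H=\mathrm{an}(A)\setminus A$. No arrow from $H$ into $\mathrm{an}(A)$ is cut, since otherwise its tail would belong to $A$. The sum defining the marginal of $X_A$ therefore splits over the cells $K$, as in the factorisation of Tian & Pearl (2002):
$$p(x_A)=\prod_K f_{K,A}(x_A),\qquad f_{K,A}=\sum_{x_{H\cap K}}\kappa_{\mathrm{an}(A)\cap K}.$$

Suppose that $A'=A\cup\{v\}$ is also closed, with $v\notin A$. A vertex of $\mathrm{an}(A')\setminus\mathrm{an}(A)$ has a directed path to $v$ avoiding $A$. Since $A'$ is closed, no arrow on this path is cut, so the vertex lies in the cell of $v$. Thus $f_{K,A'}=f_{K,A}$ when $v\notin K$, and $p(x_v\mid x_A)=f_{K,A'}/f_{K,A}$ when $v\in K$.

Multiplying along the initial segments of $\sigma$ gives $\kappa^\sigma_K=f_{K,V}/f_{K,\varnothing}=\kappa_K$ for every cell. This proves (i). The argument applies to any partition of $V$ into cells.

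(ii) Suppose that $\sigma$ does not extend $\prec$. Since $V$ is closed, some closed initial segment $A$ ceases to be closed when its last element $u$ is removed. There is then a directed path from $u$ to another member of $A$ that begins with a cut arrow. Stop it at the first vertex $z\ne u$ in $A$. Its interior vertices lie outside the closed set $A$, so none of its later arrows is cut. Hence $L_z\ne L_u$. Choose $S$, equal to a target or its complement, with $z\in S$ and $u\notin S$.

Let $\tau$ list $A$ first and $V\setminus A$ second, each according to a topological order of $G$. Then $\tau$ extends $\prec$, so (i) and the hypothesis give $\kappa^\tau_S=\kappa_S=\kappa^\sigma_S$. By (F),
$$\kappa^\tau_{S\cap A}=\kappa^\sigma_{S\cap A}.$$
The right side does not involve $x_u$, because $u\notin S$ and $u$ is last in $A$ under $\sigma$. By (F) again, $p(x_z\mid x_{\tau(z)})$ does not depend on $x_u$.

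Now $u\in\tau(z)\subset A$, and our path has no interior vertex in $A$. It therefore d-connects $u$ and $z$ given $\tau(z)\setminus\{u\}$, contradicting faithfulness. □

*Proof of Theorem 1.* For (i), apply Lemma 1 to $m'=(P,\sigma)$, where $\sigma$ extends $\prec$ and gives the value $t$. By Proposition 1(i), the event $E$ is certain.

For (ii), Hoeffding's inequality shows that $\mathcal C$ omits the true distribution, paired with a fixed topological order, with probability at most $2^{d+1}(k+1)\exp(-2n\epsilon_n^2)=\beta$.

Uniformly over $(Q,\sigma)\in\mathcal C$, the $k+1$ sampling distributions are within $O_p(n^{-1/2})$ of the true ones. In particular $Q-P=O_p(n^{-1/2})$. There are finitely many orders, and for each the experimental distributions and effects are smooth in $Q$ near the positive distribution $P$. With probability tending to one, $\mathcal C$ therefore contains only orders for which $(P,\sigma)$ agrees with $m$ on all the targets. These extend $\prec$ by Proposition 1(ii), and $\theta_{ij}(Q,\sigma)-\theta_{ij}(P,\sigma)=O_p(n^{-1/2})$. □

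**Lemma A1.** *Let $u\to w$ be an irreducible arrow of a regular model $m$. If a study is valid at level $1-\alpha$ on $\Omega_1$ and consistent for $\theta_{uw}$ at $m$, then $\limsup_n\mathrm{pr}_m(L_u=L_w)\le\alpha$.*

*Proof.* No vertex of $\mathrm{an}(w)\setminus\{u,w\}$ descends from $u$. Some topological order therefore lists that set first, then $u$, then $w$. Exchange $u$ and $w$ to obtain $\sigma$. The product of their two conditional distributions is unchanged, so $(P,\sigma)$ agrees with $m$ on every target containing both or neither. Since $\theta_{uw}(P,\sigma)=0\ne\theta_{uw}(m)$, Lemma 1 applies. □

*Proof of Corollary 1.* Necessity follows from Lemma A1. Conversely, a longest directed path between two vertices consists of irreducible arrows. If all such arrows are cut, $\prec$ is the strict ancestor relation. Every extension is then a topological order, and Theorem 1 applies. Finally, $k$ targets cut every irreducible arrow exactly when the $2^k$ possible labels properly colour $G^-$. □

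**Lemma A2.** *Let $m\in\mathcal M_1$ have graph $G$ and distribution $P$. If $\sigma$ reverses no compelled arrow and $\theta_{ij}$ is identified by the equivalence class, then $\theta_{ij}(P,\sigma)=\theta_{ij}(m)$.*

*Proof.* Take the chain components as cells, so that the cut arrows are the compelled arrows. All members of a component $K$ have the same set $\mathrm{pa}(K)$ of compelled parents. A directed path beginning with a compelled arrow can thus be shortened to a path of compelled arrows with the same ends. Hence $\sigma$ extends $\prec$, and Proposition 1(i) gives $\kappa^\sigma_K=\kappa_K$ for each component. This is a conditional distribution for $x_K$ given $x_{\mathrm{pa}(K)}$.

Let $K_0$ be the component of $i$. Setting $X_i=c$ replaces $\kappa_{K_0}$ by $h^\sigma=1(x_i=c)\,\kappa^\sigma_{K_0\setminus\{i\}}$. By (F), this too is a conditional distribution for $x_{K_0}$ given $x_{\mathrm{pa}(K_0)}$.

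Let $A$ consist of $j$ and the vertices with a directed path of compelled arrows to $j$. If $K$ meets $A$, then $\mathrm{pa}(K)\subset A$. We may therefore sum out the components that miss $A$, last first. By hypothesis $A\cap K_0\subset\{i\}$. If $h^\sigma$ remains, the other remaining factors involve $K_0$ only through $x_i$, and summing over $x_{K_0\setminus\{i\}}$ reduces $h^\sigma$ to $1(x_i=c)$. The distribution of $X_j$ is thus the same for all orders satisfying the hypothesis, and these include the topological orders. □

*Proof of Theorem 2.* Fix a topological order of the true graph. Its witness, if it has one, is determined by the observational sample and is independent of the labels. It is uncut with probability $2^{-k}$. Coverage follows from this and the bound $\beta$ in the proof of Theorem 1.

Now let $m\in\Omega_1$ and condition on the design, for which there are finitely many possibilities. With probability tending to one, $\hat G$ has the same compelled arrows as $G$ and every order in $\mathcal C$ extends $\prec$. Such an order cannot reverse a cut arrow, so it is deleted if it has a witness. The surviving orders therefore reverse no compelled arrow. Lemma A2 and $Q-P=O_p(n^{-1/2})$ complete the proof. □

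The next lemma is a weighted version of the construction of Zykov (1949).

**Lemma A3.** *For every positive integer $q$ and every $\eta>0$, there is a directed acyclic graph, with all arrows irreducible and compelled, and a probability measure on its arrows, such that every colouring of the vertices with $q$ colours leaves mass at least $1/q-\eta$ on monochromatic arrows.*

*Proof.* Fix $r\ge2$. We build graphs $H_h$ with vertex weights $\nu_h$ of total mass $h$ and arrow weights of total mass $h(h-1)/2$. Let $H_1$ be one vertex of weight 1.

To form $H_{h+1}$, take $r$ disjoint copies of $H_h$ and divide their weights by $r$. For each tuple $z=(z_1,\dots,z_r)$ with one vertex from each copy, add a new vertex with these parents. Give it weight $\pi(z)=\prod_l\{\nu_h(z_l)/h\}$, and give each arrow into it weight $h\pi(z)/r$.

No directed path joins different copies, so every arrow is irreducible. Every arrow belongs to an unshielded collider, so every arrow is compelled.

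Given a colouring of $H_h$, let $N\in\mathbb R^q$ list the vertex weight of each colour, and let $b$ be the weight of monochromatic arrows. We claim that
$$b\ge\frac{\|N\|_2^2-h}{2}-\frac{h(h-1)}{2\sqrt r}. \tag{A1}$$
This holds for $h=1$. For a colouring of $H_{h+1}$, let $\bar N$ be the mean of the vectors $N$ of the $r$ copies, computed before rescaling. By induction and convexity, the old arrows contribute at least the right side of (A1) with $\bar N$ in place of $N$.

Draw a new vertex from $\pi$. Let $e$ be the indicator vector of its colour, let $\mu=\mathbb E e$, and let $F$ list the colour proportions among its parents. The parents are independent, so $\mathbb EF=\bar N/h$ and $\mathbb E\|F-\bar N/h\|_2^2\le1/r$. The new arrows thus contribute
$$h\,\mathbb E\langle e,F\rangle\ge\langle\mu,\bar N\rangle-h/\sqrt r .$$
The colour weights of $H_{h+1}$ are $\bar N+\mu$, and $\|\mu\|_2\le1$. Adding the two contributions proves (A1) for $h+1$.

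Since $\|N\|_2^2\ge h^2/q$, the monochromatic fraction is at least $(h/q-1)/(h-1)-r^{-1/2}$. Take $h$ and $r$ large. □

*Proof of Theorem 3.* Apply Lemma A3 with $q=2^k$ and $\eta<2^{-k}-\alpha$. The labels of any realised design form a $q$-colouring. The weighted average of $\mathrm{pr}_m(L_u=L_w)$ over arrows $u\to w$ is therefore at least $2^{-k}-\eta>\alpha$ for every $n$. If the study were consistent for all effects, Lemma A1 would make its upper limit at most $\alpha$. □

*Proof of Theorem 4.* We first prove coverage. Condition on the proposal and write $g_v$ for the vectors at the true model. They do not depend on the labels. Let $v^*$ maximise $\|g_v\|_\infty$, and consider the event
$$\max_a\Big\|\sum_{v:L_v=a}g_v\Big\|_\infty<\tfrac12\|g_{v^*}\|_\infty. \tag{A2}$$
Fix all labels except that of $v^*$. If two values $a\ne a'$ of $L_{v^*}$ both gave (A2), the sum for cell $a$ would have norm below $\frac12\|g_{v^*}\|_\infty$ both with and without $g_{v^*}$. This is impossible, so (A2) has probability at most $1/W_k$.

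The true model belongs to $\mathcal C$ with probability at least $1-\beta$. With probability at least $1-1/W_k-\beta$, we therefore have $\|g_v\|_\infty\le2\rho$ for all $v$. For a listed pair, take $v=i$ and $c=M_is^{ij}$. Then $|c-1|\le2\rho$ and $|c\,\theta_{ij}-s^{ij}_j|\le2\rho$. If $\rho<1/2$, these inequalities place $\theta_{ij}$ in (1).

We next bound the length, conditionally on the design. In experiment $l$, with target $I$ and complement $S$, the matrix of regression coefficients is $R_l=-M_{SS}^{-1}M_{SI}$. It determines the subspace
$$\{x:x_S=R_lx_I\}=\{x:M_vx=0\text{ for }v\in S\}=\mathrm{span}\{T_v:v\in I\}.$$
All labels have the same size. The intersection of these subspaces over $l\in a$ is consequently $F_a=\mathrm{span}\{T_v:L_v=a\}$. The space $\mathbb R^d$ is the direct sum of the $F_a$, and the projection onto $F_a$ along the others is
$$\Pi_a=\sum_{v:L_v=a}T_vM_v .$$

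Suppose another model has all its regression coefficients within $\epsilon$ of the true ones, and mark its subspaces and projections by primes. A unit vector in $F'_a$ satisfies the linear equations defining $F_a$ up to $O(\epsilon)$, so it lies within $O(\epsilon)$ of $F_a$. Both subspaces have dimension equal to the size of cell $a$. For small $\epsilon$, therefore, $F'_a$ has a basis within $O(\epsilon)$ of $\{T_v:L_v=a\}$. Together these bases form a matrix $M^{-1}+O(\epsilon)$, and it follows that $\Pi'_a=\Pi_a+O(\epsilon)$. The constants depend only on the true model and the design.

Thus $\Pi'_a-\Pi_a=O_p(n^{-1/2})$ uniformly over $\mathcal C$. The cell sums defining $\rho$ depend on the model only through coordinates of $\Pi_as^{ij}$, and $s^{ij}=O_p(1)$. It remains to show that $g_v=O_p(n^{-1/2})$ at the true model.

Fix a listed pair. If $v$ is an ancestor of neither $i$ nor $j$, both corresponding entries of $g_v$ vanish. Otherwise $M_v$ is supported on the measured ancestors of $i$ and $j$, and accuracy gives
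$$M_vs^{ij}=M_vT_i+O_p(n^{-1/2})=1(v=i)+O_p(n^{-1/2}).$$
Since also $s^{ij}_j=\theta_{ij}+O_p(n^{-1/2})$, both entries are $O_p(n^{-1/2})$. □

The following probabilistic form of Sperner's theorem is due to Alon et al. (2020). We include a short proof.

**Lemma A4.** *If $k\ge2$ and $\mu$ is a probability distribution on the subsets of $\{1,\dots,k\}$, then $\sum_{a\subseteq b}\mu_a\mu_b\ge1/W_k$.*

*Proof.* Let $U$ be the sum of $\mu_a\binom{k}{|a|}$ over a uniformly random maximal chain of subsets. Then $\mathbb EU=1$, so
$$1\le\mathbb EU^2=\sum_a\mu_a^2\binom{k}{|a|}+\sum_{a\subsetneq b}\mu_a\mu_b\;2\binom{k}{|a|}\Big/\binom{|b|}{|a|}.$$
Every coefficient is at most $W_k$. In the second sum the denominator is at least 2 unless $a$ is empty, in which case the coefficient is $2\le W_k$. □

*Proof of Theorem 5.* Let $i$ precede $j$ in a topological order of $m$. Form $m'$ by replacing $M_j$ with $M_j-M_i$ and $\varepsilon_j$ with $\varepsilon_j-\varepsilon_i$. By § 7·1 this is a model in $\mathcal M_2$ with the same time order. It agrees with $m$ on every target except those containing $i$ and omitting $j$.

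The effects of $i$ on the vertices before $j$ are unchanged. Hence $M_jT'_i=M_iT'_i=1$, whereas $M_jT_i=0$, and so $\theta_{ij}(m')=\theta_{ij}(m)+1$. The approximating models in Lemma 1 retain the time order. Whether or not that order is known, consistency for $\theta_{ij}$ therefore implies
$$\limsup_n\mathrm{pr}_m(L_i\subseteq L_j)\le\alpha. \tag{A3}$$

(i) With no arrows, consistency for all effects gives (A3) for all $i\ne j$. Apply Lemma A4 to the empirical distribution of the labels. The fraction of ordered pairs $i\ne j$ with $L_i\subseteq L_j$ is always at least $(d/W_k-1)/(d-1)$. Under the stated condition this exceeds $\alpha$, a contradiction.

(ii) Suppose $d\ge2^h$, and repeatedly bisect the first $2^h$ variables in a topological order. Choose a level uniformly from $0,\dots,h-1$ and a block uniformly at that level. Choose $i$ uniformly from its first half and $j$ uniformly from its second half.

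Fix any labelling, and write $\mu+\Delta$ and $\mu-\Delta$ for the label distributions in the two halves. The average of $\|\mu\|_2^2$ over blocks lies in $[0,1]$, and it increases from one level to the next by the average of $\|\Delta\|_2^2$. Thus $\mathbb E\|\Delta\|_2^2\le1/h$. By Lemma A4, the chosen pair satisfies $L_i\subseteq L_j$ with probability at least
$$1/W_k-2\,\mathbb E\|\Delta\|_1\ge1/W_k-2^{1+k/2}h^{-1/2}.$$
For large $h$ this exceeds $\alpha$, whatever the labelling. Hence (A3) fails for some pair. □

*Proof of Theorem 6.* Delete the hidden descendants of $j$, which affect no measured variable. For each measured $v\ne j$, introduce a hidden variable $X^*_v$ with the parents and conditional distribution of $X_v$, and replace the equation for $X_v$ by $X_v=X^*_v$. The former children of $X_v$ continue to depend on $X_v$. No experimental distribution changes.

Let $u$ denote the values of the original hidden variables, $x$ those of the measured variables other than $X_j$, and $x^*$ those of the new variables. Put $D=\{v:x_v\ne x^*_v\}$. Let $w(u,x,x^*)>0$ be the product of the conditional probabilities of all hidden variables. Under a target $I$ omitting $j$, a configuration compatible with the assignment has probability $w(u,x,x^*)\,1(D\subseteq I)$.

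Fix a value $u_0$. Make every other vertex a parent of $j$, and add
$$\frac{\epsilon\,(-1)^{|D|-1}\,1\{i\in D,\ u=u_0,\ x=(1,\dots,1)\}}{w(u,x,x^*)}$$
to the conditional probability that $X_j=1$. For small $\epsilon>0$ this defines a model $m'$, which agrees with $m$ on every target containing $j$.

For given $x$, the values of $x^*$ correspond one-to-one with the sets $D$. Under a target $I$ omitting $j$, the probability of $(x,X_j=1)$ can change only when $x=(1,\dots,1)$ is compatible with the assignment. It then changes by
$$\epsilon\sum_{D:\ i\in D\subseteq I}(-1)^{|D|-1}=\epsilon\,1(I=\{i\}).$$
Thus the models agree on every target except $\{i\}$, and $\theta_{ij}(m')=\theta_{ij}(m)+\epsilon$. Lemma 1 gives the first assertion. A vertex $j$ of the required kind always exists, and summing over $i\ne j$ gives the second. □

## Appendix 2

### *Graphical definitions*

The parents of $v$ are $\mathrm{pa}(v)$, and $\mathrm{an}(A)$ is the set of ancestors of members of $A$. Each vertex counts as its own ancestor and descendant. A *topological order* places parents before children.

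A path *d-connects* its ends given $Z$ if every collider on it is an ancestor of a member of $Z$ and no non-collider is in $Z$. A model is *faithful* if d-connected variables are always conditionally dependent. Graphs are *Markov equivalent* if they have the same d-connections.

An *unshielded collider* is a pair of arrows $u\to w\leftarrow v$ with $u$ and $v$ nonadjacent. An arrow $u\to w$ is *covered* if $\mathrm{pa}(w)=\mathrm{pa}(u)\cup\{u\}$. It is *compelled* if it occurs in every Markov equivalent graph, as the arrows of an unshielded collider do.

The *chain components* are the connected components formed by the arrows that are not compelled. Theorem 4.1 of Andersson et al. (1997) implies the facts used above: the components can be ordered so that each compelled arrow goes from an earlier component to a later one, and all vertices in a component have the same compelled parents.

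## References

Acharya, J., Bhattacharyya, A., Daskalakis, C. & Kandasamy, S. (2018). Learning and testing causal models with interventions. *Adv. Neural Info. Proces. Syst.* **31**.

Alon, N., Gilboa, S. & Gueron, S. (2020). A probabilistic variant of Sperner's theorem and of maximal $r$-cover free families. *Discrete Math.* **343**, 112027.

Andersson, S. A., Madigan, D. & Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* **25**, 505–41.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proc. 11th Conf. Uncertainty in Artificial Intelligence*.

Choo, D., Shiragur, K. & Bhattacharyya, A. (2022). Verification and search algorithms for causal DAGs. arXiv:2206.15374.

Eberhardt, F. (2013). Experimental indistinguishability of causal structures. *Phil. Sci.* **80**, 684–96.

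Eberhardt, F., Glymour, C. & Scheines, R. (2005). On the number of experiments sufficient and in the worst case necessary to identify all causal relations among $N$ variables. In *Proc. 21st Conf. Uncertainty in Artificial Intelligence*.

Freivalds, R. (1977). Probabilistic machines can use less running time. In *Information Processing 77*, pp. 839–42.

Hauser, A. & Bühlmann, P. (2012). Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *J. Mach. Learn. Res.* **13**, 2409–64.

Hu, H., Li, Z. & Vetta, A. (2014). Randomized experimental design for causal graph discovery. *Adv. Neural Info. Proces. Syst.* **27**.

Hyttinen, A., Eberhardt, F. & Hoyer, P. O. (2012). Learning linear cyclic causal models with latent variables. *J. Mach. Learn. Res.* **13**, 3387–439.

Hyttinen, A., Eberhardt, F. & Hoyer, P. O. (2013). Experiment selection for causal discovery. *J. Mach. Learn. Res.* **14**, 3041–71.

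Li, P. (2026). Common-DAG support from targeted covariance changes under confounding. arXiv:2611.15052.

Mazaheri, B., Zhang, J. & Uhler, C. (2026). Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proc. 11th Conf. Uncertainty in Artificial Intelligence*, pp. 411–8.

Pearl, J. (1995). Causal diagrams for empirical research (with Discussion). *Biometrika* **82**, 669–709.

Perković, E. (2020). Identifying causal effects in maximally oriented partially directed acyclic graphs. In *Proc. 36th Conf. Uncertainty in Artificial Intelligence*.

Robins, J. M., Scheines, R., Spirtes, P. & Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* **90**, 491–515.

Spirtes, P., Glymour, C. & Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. Cambridge, MA: MIT Press.

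Spirtes, P. & Zhang, J. (2014). A uniformly consistent estimator of causal effects under the $k$-triangle-faithfulness assumption. *Statist. Sci.* **29**, 662–78.

Suk, A. & Tomon, I. (2021). Hasse diagrams with large chromatic number. *Bull. Lond. Math. Soc.* **53**, 747–58.

Tian, J. & Pearl, J. (2002). A general identification condition for causal effects. In *Proc. 18th Nat. Conf. Artificial Intelligence*, pp. 567–73.

Uhler, C., Raskutti, G., Bühlmann, P. & Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* **41**, 436–63.

Zhang, J. & Spirtes, P. (2003). Strong faithfulness and uniform consistency in causal inference. In *Proc. 19th Conf. Uncertainty in Artificial Intelligence*.

Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.

Zykov, A. A. (1949). On some properties of linear complexes. *Mat. Sbornik* **24**, 163–88.
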